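\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\pr}{{\rm pr}}
\newcommand{\sign}{{\rm sign}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Testing quasi-independence and estimating survival from left-truncated data under arbitrary dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of left-truncated right-censored data rest on two assumptions: quasi-independence of the truncation and failure times, and independent censoring. The second is regarded as untestable and is taken for granted in tests of the first. In this paper we remove it. We characterize the data distributions that are compatible with quasi-independence when censoring depends arbitrarily on failure, and we give a test that is valid in finite samples and consistent against every incompatible distribution. The characterization also gives a sharp upper bound for the survival function. When entry times have a positive density, the bound equals the true survival function under a weak regularity condition, met for instance by any bounded joint density of the failure and censoring times. Quasi-independence then makes noninformative censoring a testable hypothesis. We estimate the survival function by counting failures among the most recent entrants. The minimax rate is $n^{-1/3}$ for bounded intensities, and a version without tuning attains the optimal adaptive rate.

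\medskip
\noindent{\bf Keywords:} Dependent censoring; Identifiability; Left-truncation; Minimax rate; Peterson bounds; Quasi-independence testing.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a prevalent cohort, subjects come under observation at different ages, and only those who have not yet failed can enter. They may also leave before they fail. The Channing House retirement community is the textbook case: residents moved in at various ages, and some moved out before they died. The product-limit estimator handles such data under two assumptions. One is quasi-independence \citep{Tsai1990}, which says that the hazard at a given age does not depend on the age at entry. The other is independent censoring. It is often doubtful, because people leave a study when their health changes.

The two assumptions have been treated very differently. Tests of quasi-independence were developed by \citet{Tsai1990}, \citet{Jones1992}, \citet{Martin2005}, \citet{Emura2010}, \citet{Chiou2018} and \citet{Fernandez2020}, and \citet{Choi2019} brought several of them into one class of $U$-statistics. Independent censoring has been considered untestable since \citet{Tsiatis1975}, and without it the survival function is in general only bounded \citep{Peterson1976}. \citet{Choi2019} start from this contrast. Yet their tests, like all others for censored data that we know, use the untestable assumption to check the testable one. Three questions follow. (1) Can quasi-independence be tested when censoring is dependent? (2) What does quasi-independence alone say about survival and about the censoring mechanism? (3) How precisely can this be estimated?

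We answer these questions, starting from the sole requirement that censoring occurs after entry. A subject who has just entered has had no time to drop out. Under quasi-independence, that subject has the same hazard as the survivors of any earlier entry cohort, counting those who have been lost. Each cohort therefore constrains the unseen failures of the others. We determine these constraints exactly and obtain from them a sharp bound for survival and a test that detects every detectable violation of quasi-independence. Under a weak regularity condition the bound is the true survival function, with no copula, covariate or tracing of lost subjects. The statistics of \citet{Choi2019} then give a consistent test of noninformative censoring. Finally, we find the minimax and adaptive rates of estimation.

Section~\ref{sec:existing} fixes notation and reviews earlier work. Section~\ref{sec:main} treats the first two questions and gives examples. Section~\ref{sec:rates} treats the third, and Section~\ref{sec:conclusion} discusses limitations. All proofs are collected in the Appendix.

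\section{Existing methods}\label{sec:existing}

Write $L$, $X$ and $C$ for the entry (truncation), failure and censoring times. We observe $n$ independent copies of $(L,T,\delta)$, where $T=\min(X,C)$, $\delta=1$ if $X<C$ and $\delta=0$ if $C<X$. A tie $X=C$ may be recorded either way; this convention matters only for the statements of sharpness. Probabilities refer to sampled subjects, so $L<X$. We fix a finite horizon $\tau$ and take $0<L<\tau$, discarding later entrants.

Let $Q$ be the distribution of $L$, and for $l<t\le\tau$ put
\[
R(t\mid l)=\pr(T>t\mid L=l),\qquad f(t\mid l)\,dt=\pr(T\in dt,\ \delta=1\mid L=l).
\]
All three are determined by the distribution of the data. We assume throughout that the subdensity $f$ exists and that $\pr(L<t<T)>0$ for every $t\in(0,\tau]$. ``Almost every'' refers to $Q$ for $l$ and to Lebesgue measure for $t$.

A \emph{hazard} is a measurable function $\lambda\ge0$ on $(0,\tau]$ such that $\Lambda(l,t)=\int_l^t\lambda(s)\,ds$ is finite for $l>0$. Quasi-independence up to time $\tau$ is the hypothesis that, for some hazard $\lambda$,
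\[
H_0:\quad \pr(X>t\mid L=l)=e^{-\Lambda(l,t)},\qquad l\le t\le\tau .
\]
This is the usual factorization of the distribution of $(L,X)$ on $\{l<x\le\tau\}$, written in conditional form. The target of estimation is $e^{-\Lambda(a,t)}$, the probability of surviving from an age $a>0$ to age $t$. The standard conditions on censoring, numbered as in \citet{Choi2019}, are the following.

\begin{assumption}\label{A1}
Given $L$, the times $X$ and $C$ are independent.
\end{assumption}
\begin{assumption}\label{A2}
Censoring follows entry: $\pr(L<C)=1$.
\end{assumption}

\noindent We keep Assumption~\ref{A2} throughout. None of our theorems requires Assumption~\ref{A1}.

\subsection{Tests under independent censoring}\label{subsec:tests}

Let $\Omega_{ij}$ be the event that subjects $i$ and $j$ are comparable: $\max(L_i,L_j)<\min(T_i,T_j)$ and the earlier exit is a failure. Up to normalization, the statistics of \citet{Choi2019} estimate
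\begin{equation}\label{eq:class}
E\{g(L_1,L_2)\,h(T_1,T_2)\,I(\Omega_{12})\}
\end{equation}
for skew-symmetric functions $g$ and $h$. Sign functions give the conditional Kendall's tau.

Under $H_0$, we call the censoring \emph{noninformative} if
\begin{equation}\label{eq:noninf}
f(t\mid l)=\lambda(t)R(t\mid l)\quad\text{for almost every } l<t\le\tau .
\end{equation}
This is the constant-sum condition of \citet{Williams1977} within each entry cohort. It follows from Assumption~\ref{A1}. It is the property that centres the conditional Kendall's tau and makes the product-limit estimator consistent.

\subsection{Bounds and identification under dependent censoring}\label{subsec:dep}

For a single cohort, \citet{Peterson1976} gave sharp bounds for the survival function, and \citet{Bedford1997} described all marginal distributions compatible with the data. \citet{Willems2025} combine such bounds across covariate values in a regression model. Point identification has required more structure or more data. Examples are a known copula \citep{Zheng1995}, a parametric model \citep{Czado2023}, a regression structure \citep{Heckman1989}, an Archimedean copula with an excluded covariate \citep{Tedesco2026}, proxy variables \citep{Ying2022}, and tracing of lost subjects \citep{Lawless2019}. When the truncation distribution is known to be uniform, the entry times alone identify survival \citep{Keiding2002}. Here it is unknown.

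Two ideas from econometrics are close to ours. Refreshment samples correct for attrition in a panel, given a model for the attrition \citep{Hirano2001}; new entrants play this role continuously in time. Envelopes of subdensities over the values of an instrument describe identified sets \citep{Kitagawa2021}. The entry time acts like an instrument, but because of truncation its envelope involves the unknown hazard, and we are led to a fixed-point equation.

\section{Quasi-independence without independent censoring}\label{sec:main}

\subsection{The observable content of quasi-independence}\label{subsec:set}

A recorded failure is a failure, and a subject still under observation is alive. Hence $H_0$ implies
\begin{align}
f(t\mid l)&\le\lambda(t)e^{-\Lambda(l,t)}&&\text{for almost every } l<t\le\tau,\label{eq:c1}\\
R(t\mid l)&\le e^{-\Lambda(l,t)}&&\text{for almost every $l$ and all } t\in(l,\tau].\label{eq:c2}
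\end{align}
For one fixed $l$ these are the constraints behind Peterson's bounds. Given a distribution of the data, let $\mathcal I$ be the set of hazards that satisfy both. Under $H_0$ the slack in \eqref{eq:c1},
\begin{equation}\label{eq:d}
d(t\mid l)=\lambda(t)e^{-\Lambda(l,t)}-f(t\mid l),
\end{equation}
is the density of hidden failures: $d(t\mid l)\,dt=\pr(X\in dt,\ \delta=0\mid L=l)$.

Inequality \eqref{eq:c1} turns any lower bound for the hazard before $t$ into a lower bound at $t$. We therefore set $\lambda_0=0$ and iterate:
\begin{equation}\label{eq:iter}
\lambda_{r+1}(t)=\esssup_{l<t}\ f(t\mid l)\exp\Big\{\int_l^t\lambda_r(s)\,ds\Big\},\qquad r=0,1,\ldots,
\end{equation}
where the essential supremum is with respect to $Q$ and $0\cdot\infty=0$. The sequence increases to a limit $\lambda_*$, possibly infinite, which depends only on the distribution of the data. Write $\Lambda_*(l,t)$ for its integral.

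\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(a)] The distribution of the data is produced by a model satisfying $H_0$ with hazard $\lambda$, under some censoring mechanism, if and only if $\lambda\in\mathcal I$.
\item[(b)] The set $\mathcal I$ is nonempty if and only if $\lambda_*$ is a hazard and satisfies \eqref{eq:c2}. In that case $\lambda_*\in\mathcal I$, and $\lambda_*\le\lambda$ almost everywhere for every $\lambda\in\mathcal I$.
\item[(c)] Suppose that $H_0$ holds with $\Lambda(0,\tau)<\infty$. Then $\lambda_*=\lambda$ almost everywhere if and only if $\essinf_{l<t}d(t\mid l)=0$ for almost every $t$.
\end{enumerate}
\end{theorem}

Part (b) is an exact criterion for the data to be compatible with quasi-independence. It also shows that $e^{-\Lambda_*(a,t)}$ is the sharp upper bound for survival, and that one model attains it for all $a$ and $t$ at once. By part (c), the bound is the truth as soon as, at each age, some entry cohorts hide a negligible number of failures. The cohorts may change with age, and we need not know which they are.

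\subsection{A test that is valid for every censoring mechanism}\label{subsec:test}

After integration over intervals, \eqref{eq:c1} and \eqref{eq:c2} give inequalities that are linear in $S(t)=e^{\Lambda(t,\tau)}$. This lets us test $H_0$ without estimating any density. Let $K=K_n$ be a power of two with $K\to\infty$ and $\log K=o(n)$, and let $G=\{j\tau/K:j=1,\ldots,K\}$. Points of the form $j\tau/2^r$ are called dyadic. Fix $\alpha\in(0,1)$, write $P_n$ for the empirical distribution, and put $e_n=\{\log(3K^4/\alpha)/(2n)\}^{1/2}$.

Let $\mathcal S_n$ be the set of nonincreasing functions $S$ on $G$ with $S(\tau)=1$ such that
\begin{align}
\{P_n(L\in J,\ s<T\le t,\ \delta=1)-e_n\}\,S(v)&\le\{P_n(L\in J)+e_n\}\{S(s)-S(t)\},\label{eq:lp1}\\
\{P_n(L\in J,\ T>t)-e_n\}\,S(v)&\le\{P_n(L\in J)+e_n\}\,S(t)\label{eq:lp2}
\end{align}
for all $J=(u,v]$ and all $u<v\le s<t$ in $G\cup\{0\}$. We reject $H_0$ when $\mathcal S_n$ is empty, which can be decided by linear programming. We also put $\overline S_n(a,t)=\sup\{S(t)/S(a):S\in\mathcal S_n\}$, with $\sup\emptyset=0$.

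\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(a)] Under $H_0$, for every $n$, every entry distribution and every censoring mechanism, with probability at least $1-\alpha$ the test does not reject and
\[
\overline S_n(a,t)\ge e^{-\Lambda_*(a,t)}\ge e^{-\Lambda(a,t)}\quad\text{for all } a<t \text{ in } G.
\]
\item[(b)] If $\mathcal I$ is empty, then almost surely the test rejects for all large $n$.
\item[(c)] If $\mathcal I$ is nonempty, then almost surely $\limsup_n\overline S_n(a,t)\le e^{-\Lambda_*(a,t)}$ for all dyadic $0<a<t\le\tau$.
\end{enumerate}
\end{theorem}

No valid test is consistent against a larger set of alternatives. Indeed, when $\mathcal I$ is nonempty, Theorem~\ref{thm1} gives a null model with the same data distribution, so every test of level $\alpha$ has power at most $\alpha$. Parts (a) and (c) say that $\overline S_n$ is an upper confidence band that shrinks to the sharp bound.

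\subsection{Identification and a test of noninformative censoring}\label{subsec:ident}

The natural cohorts to use in Theorem~\ref{thm1}(c) are those that entered just before $t$.

\begin{assumption}\label{A3}
(3A) $Q$ has a positive density on $(0,\tau)$, and (3B) for almost every $t$, $d(t\mid l)\to0$ as $l\uparrow t$.
\end{assumption}

Condition 3B says that a subject who fails a moment after entry is unlikely to have been lost within that moment. It holds for dependence of either sign and of any strength in the examples below. It does not identify anything if all subjects enter together.

To test \eqref{eq:noninf} we use the members of the class \eqref{eq:class} given by
\[
g_v(l,l')=I(l\le v)-I(l'\le v),\qquad h_t(s,s')=\sign(s-s')\,I\{\min(s,s')\le t\}.
\]
Let $\kappa(v,t)$ be the corresponding expectation, and let
\[
\widehat\kappa(v,t)=\binom n2^{-1}\sum_{i<j}g_v(L_i,L_j)\,h_t(T_i,T_j)\,I(\Omega_{ij}).
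\]

\begin{theorem}\label{thm3}
Suppose that $H_0$ and Assumption~\ref{A3} hold.
\begin{enumerate}
\item[(a)] The hazard is identified: for almost every $t$,
\[
\lambda(t)=\lambda_*(t)=\esssup_{l<t}f(t\mid l).
\]
\item[(b)] Censoring is noninformative if and only if $\kappa(v,t)=0$ for all dyadic $v,t\in(0,\tau]$.
\item[(c)] Consider the test that rejects when $\max_{v,t\in G}|\widehat\kappa(v,t)|>\{2\log(2K^2/\alpha)/\lfloor n/2\rfloor\}^{1/2}$. If censoring is noninformative, it rejects with probability at most $\alpha$ for every $n\ge2$. Otherwise it rejects with probability tending to one.
\end{enumerate}
\end{theorem}

By part (a) and \eqref{eq:d}, the density of failures among the lost subjects is identified too, although none of them is ever seen again. Part (b) makes the roles of the two classical assumptions symmetric. Given independent censoring, the statistics $\widehat\kappa$ test quasi-independence. Given quasi-independence, they test the censoring, and no informative mechanism satisfying 3B escapes them.

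\subsection{Examples}\label{subsec:examples}

\begin{example}\label{ex1}
If $(X,C)$ has a joint density given $L$ that is bounded by $B$, then $d(t\mid l)\le B(t-l)$. The same bound holds, with $B=B_1B_2$, if subjects drop out with intensity at most $B_1$ and afterwards fail with intensity at most $B_2$. The intensities may depend on the whole history, and the bounds need not be known.
\end{example}

\begin{example}\label{ex2}
Let $Z$ be an unobserved health history, and let $L$ be independent of $(X,Z)$ in the population. Given $(L,X,Z)$, let dropout after entry have intensity at most $\psi(s)$ at age $s$, where the function $\psi$ is determined by $(X,Z)$ and $\int_0^X\psi<\infty$ almost surely. Then
\[
d(t\mid l)\le\lambda(t)\,E\Big\{\min\Big(1,\int_l^t\psi\Big)\ \Big|\ X=t\Big\},
\]
and 3B follows by dominated convergence. This covers shared frailties and dropout that anticipates failure.

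For instance, let $Z$ be standard exponential, and let failure and dropout both have intensity $Z$. Then
\[
\lambda(t)=\frac1{1+t},\qquad f(t\mid l)=\frac{1+l}{(1+2t-l)^2},\qquad \frac{f(t\mid l)}{R(t\mid l)}=\frac1{1+2t-l}.
\]
The observed hazard $f/R$ increases in $l$ and lies below $\lambda$. So the conditional Kendall's tau rejects the true hypothesis $H_0$ with probability tending to one, and the product-limit estimator overstates survival. The envelope $\sup_{l<t}f(t\mid l)$ equals $\lambda(t)$.
\end{example}

\begin{example}\label{ex3}
Given $L$, let $X-L$ and $C-L$ be standard exponential with a normal copula of correlation $\rho\in(0,1)$. Put $\beta_0=(1-\rho)/(1+\rho)$ and $u=t-l$. Then $d(t\mid l)=e^{-u}\Phi\{\beta_0^{1/2}\Phi^{-1}(1-e^{-u})\}$, where $\Phi$ is the standard normal distribution function. This is $O(u^\beta)$ for every $\beta<\beta_0$. Thus 3B holds, at a speed that depends on the unknown strength of dependence.
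\end{example}

Condition 3B fails if a fixed fraction of all failures is recorded as censored, however soon after entry they occur. Theorems~\ref{thm1} and~\ref{thm2} still apply in that case. Table~\ref{table:summary} sets the results beside the classical ones.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Censoring & Entry times & Survival under $H_0$ & Testable hypothesis\\
\hline
Independent & Staggered & Identified (product-limit) & $H_0$ \citep{Tsai1990}\\
Arbitrary & Common & Bounded \citep{Peterson1976} & None\\
Arbitrary & Staggered & Sharp set (Theorem~\ref{thm1}) & $H_0$ (Theorem~\ref{thm2})\\
Condition 3B & Condition 3A & Identified (Theorem~\ref{thm3}) & Also \eqref{eq:noninf} (Theorem~\ref{thm3})\\
\hline
\end{tabular}
\caption{What can be learned under each condition on censoring.}
\label{table:summary}
\end{table}

\section{Estimation and optimal rates}\label{sec:rates}

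Theorem~\ref{thm3} suggests using each subject only for a short time after entry. Label the subjects so that $L_1\le\cdots\le L_n$, breaking ties by the original index, and put $L_j=\infty$ for $j>n$. We follow each subject until $k$ more have entered. For fixed $a\in(0,\tau)$, let
\[
N_k(t)=\sum_{i=1}^n I\{\delta_i=1,\ a<T_i\le\min(t,L_{i+k})\},\qquad a\le t\le\tau .
\]
This counts the recorded failures among the $k$ most recent entrants, and $N_k(t)/k$ estimates $\Lambda(a,t)$.

Censoring can only remove failures from the count. Every $k$ therefore gives a valid lower confidence limit, and we may take the largest, as is done for intersection bounds \citep{Chernozhukov2013}. Let $\mathcal K$ be the set of powers of two in $[1,n]$. Put $x=\log(|\mathcal K|/\alpha)$, $\eta_k=(x/k)^{1/2}$ and
\[
\widehat\Lambda_\alpha(t)=\max_{k\in\mathcal K}\Big\{\frac{\log(1+\eta_k)}{\eta_k}\,\frac{N_k(t)}k-\eta_k\Big\}_+ .
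\]
For $n\ge3$ our estimator is $\widehat\Lambda=\widehat\Lambda_{1/\log n}$, and survival is estimated by $e^{-\widehat\Lambda(t)}$.

For $0<\beta\le1$, let $\mathcal P_\beta(B)$ be the class of models satisfying $H_0$ in which $Q$ has a density at least $1/B$ on $(0,\tau)$, $\lambda\le B$, and $d(t\mid l)\le B(t-l)^\beta$. No smoothness is required of the hazard or of the entry density. Example~\ref{ex1} corresponds to $\beta=1$ and Example~\ref{ex3} to $\beta<1$. Write $r_n(\beta)=(n^{-1}\log\log n)^{\beta/(2\beta+1)}$, and let $\|\cdot\|$ be the supremum norm on $[a,\tau]$.

\begin{theorem}\label{thm4}
Suppose that $H_0$ holds.
\begin{enumerate}
\item[(a)] For every $n$, every entry distribution and every censoring mechanism, the jumps of $N_k$ are, on an enlarged probability space, a subset of the points of a Poisson process with intensity $k\lambda$. Moreover,
\[
\pr\{\widehat\Lambda_\alpha(t)\le\Lambda(a,t)\text{ for all }t\in[a,\tau]\}\ge1-\alpha .
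\]
\item[(b)] Under Assumption~\ref{A3}, $\|\widehat\Lambda-\Lambda(a,\cdot)\|\to0$ in probability.
\item[(c)] There is a constant $c$, depending only on $B$, $a$ and $\tau$, such that on $\mathcal P_\beta(B)$
\[
E\|N_k/k-\Lambda(a,\cdot)\|\le c\{k^{-1/2}+(k/n)^\beta\},\qquad 1\le k\le n.
\]
If $k\to\infty$ and $k=o(n^{2\beta/(2\beta+1)})$, then $k^{1/2}\{N_k/k-\Lambda(a,\cdot)\}$ converges weakly to $W\{\Lambda(a,\cdot)\}$, where $W$ is a standard Brownian motion.
\item[(d)] $\|\widehat\Lambda-\Lambda(a,\cdot)\|=O_p\{r_n(\beta)\}$, uniformly over $\beta\in(0,1]$ and over $\mathcal P_\beta(B)$.
\end{enumerate}
\end{theorem}

When $\Lambda(a,\tau)>0$, the limit in (c) gives the two-sided asymptotic band $\{N_k(t)\pm w_\alpha N_k(\tau)^{1/2}\}/k$, where $w_\alpha$ is the upper $\alpha$ point of $\sup_{[0,1]}|W|$. Taking $k$ of order $n^{2\beta/(2\beta+1)}$ gives the rate $n^{-\beta/(2\beta+1)}$. The next theorem shows that this rate is minimax, and that the iterated logarithm in (d) cannot be avoided when $\beta$ is unknown. A price of this form arises in other adaptation problems \citep{Spokoiny1996,Armstrong2015,Carpentier2015}, and the proof uses a mixture over scales as in the first of these.

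\begin{theorem}\label{thm5}
Choose the unit of time so that $\tau=1$. Let $B\ge2$ and $c_a=(1-a)/4$. With infima over all estimators $\widetilde\theta$,
\begin{enumerate}
\item[(a)] for every $\beta\in(0,1]$ and every $n$,
\[
\inf_{\widetilde\theta}\ \sup_{\mathcal P_\beta(B)}\pr\big\{|\widetilde\theta-\Lambda(a,1)|>c_a\,n^{-\beta/(2\beta+1)}\big\}\ge\frac14;
\]
\item[(b)] as $n\to\infty$,
\[
\inf_{\widetilde\theta}\ \sup_{1/2\le\beta\le1}\ \sup_{\mathcal P_\beta(B)}\pr\big\{|\widetilde\theta-\Lambda(a,1)|>c_a\,r_n(\beta)\big\}\ge\frac12-o(1).
\]
\end{enumerate}
\end{theorem}

For $\beta=1$ the models in the proof can be taken to have uniformly bounded intensities, so the cube-root rate is already forced in the setting of Example~\ref{ex1}. They also show the limits of any preliminary test. Let $n^{-1/2}\ll\varepsilon_n\ll n^{-1/3}$. Dependent censoring can shift $\Lambda(a,1)$ by $(1-a)\varepsilon_n$ while the sample stays at vanishing total variation distance from one with independent censoring. The product-limit estimator is then biased by arbitrarily many standard errors, and no test can detect it.

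\section{Concluding remarks}\label{sec:conclusion}

Quasi-independence can be tested without independent censoring, and Theorem~\ref{thm1} says exactly which violations are visible. With continuously distributed entry and condition 3B, it replaces independent censoring as the identifying assumption. This affects how the existing tests should be read. A significant conditional Kendall's tau may reflect informative dropout, as in Example~\ref{ex2}. A rejection by the test of Theorem~\ref{thm2} cannot be explained by any censoring mechanism.

The estimates rest on $H_0$. If people enter a study when they are unusually well or unusually ill, recent entrants are unrepresentative and the estimator is biased. When $\mathcal I$ is nonempty and the observed hazard depends on $l$, the data cannot say which of the two classical assumptions has failed. Assumption~\ref{A2} is also substantive \citep[see][]{Qian2014}: if censoring could remove subjects before entry, the entrants would already be selected by it. As always under truncation, reading $\lambda$ as the hazard of the whole population requires an untestable assumption about the region $X\le L$ \citep{Vakulenko2019}.

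Our results are theoretical, and we have not studied the procedures by simulation. The critical values in Theorems~\ref{thm2} and~\ref{thm3} are conservative, so a sharper calibration would be useful in practice. Regression models, and faster rates under smoother dependence, are left for further work.

\section*{Appendix}
\subsection*{A. Proofs of the main results}

We use two inequalities of \citet{Hoeffding1963}. For an event $A$, each of $P_n(A)-\pr(A)$ and $\pr(A)-P_n(A)$ exceeds $z>0$ with probability at most $e^{-2nz^2}$. For a $U$-statistic $U$ of order two with kernel in $[-1,1]$, $\pr(|U-EU|>z)\le2\exp(-\lfloor n/2\rfloor z^2/2)$.

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
(a) Necessity holds because $T\le X$, with equality when $\delta=1$. For sufficiency, take $\lambda\in\mathcal I$, define $d\ge0$ by \eqref{eq:d}, and draw $(L,T,\delta)$ from the given distribution. We construct $X$ conditionally on $L=l$. Let $F_0(t)=\pr(T\le t,\ \delta=0\mid L=l)$ and $D(t)=\int_l^td(s\mid l)\,ds$. By \eqref{eq:c2}, for $t\le\tau$,
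\[
D(t)=1-e^{-\Lambda(l,t)}-\int_l^tf(s\mid l)\,ds\le1-R(t\mid l)-\int_l^tf(s\mid l)\,ds=F_0(t).
\]
If $\delta=1$, put $X=T$ and $C=T+1$. If $\delta=0$, put $C=T$ and $V=F_0(T-)+U\{F_0(T)-F_0(T-)\}$, where $U$ is an independent uniform variable on $(0,1)$. Then $\pr(V\le v,\ \delta=0\mid L=l)=v$ for $0\le v\le F_0(\infty)$, and $T=\inf\{t:F_0(t)\ge V\}$ almost surely on $\{\delta=0\}$. On this event define
\[
X=\inf\{t:D(t)\ge V\}\ \text{ if } V\le D(\tau),\qquad X=\max(T,\tau)+1\ \text{ otherwise}.
\]
Since $D\le F_0$, we have $X\ge T$. Also $\pr(X\le t,\ \delta=0\mid L=l)=D(t)$ for $t\le\tau$. Hence $X$ has conditional density $f+d=\lambda(t)e^{-\Lambda(l,t)}$ on $(l,\tau]$. The construction is measurable in $l$, so it gives the required model.

(b) Write \eqref{eq:iter} as $\lambda_{r+1}=\Psi\lambda_r$. The essential supremum is a limit of $L^p(Q)$ norms and so is measurable in $t$. The map $\Psi$ is monotone and commutes with increasing limits. Hence the $\lambda_r$ increase and $\lambda_*=\Psi\lambda_*$. By Fubini's theorem, a hazard $\lambda$ satisfies \eqref{eq:c1} exactly when $\Psi\lambda\le\lambda$ almost everywhere. So if $\lambda_*$ is a hazard satisfying \eqref{eq:c2}, it belongs to $\mathcal I$. Conversely, let $\lambda\in\mathcal I$. Induction gives $\lambda_r\le\lambda$ for all $r$, so $\lambda_*\le\lambda$ almost everywhere. Then $\lambda_*$ is a hazard, and it inherits \eqref{eq:c2} from $\lambda$.

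(c) Let $\Delta=\Lambda-\Lambda_*$, so that $0\le\Delta(l,t)\le\Delta(0,t)<\infty$. Substituting \eqref{eq:d} into $\lambda_*=\Psi\lambda_*$ gives, for almost every $t$,
\[
\lambda_*(t)=\esssup_{l<t}\ \{\lambda(t)-d(t\mid l)e^{\Lambda(l,t)}\}\,e^{-\Delta(l,t)} .
\]
The expression in braces is nonnegative, and $1\le e^{\Lambda(l,t)}\le e^{\Lambda(0,\tau)}$. If $\lambda_*=\lambda$, then $\Delta=0$ and the identity forces $\essinf_{l<t}d(t\mid l)=0$. Conversely, that condition gives $\lambda_*(t)\ge\lambda(t)e^{-\Delta(0,t)}\ge\lambda(t)\{1-\Delta(0,t)\}$. Therefore
\[
\Delta(0,t)\le\int_0^t\lambda(s)\Delta(0,s)\,ds,
\]
and Gronwall's inequality yields $\Delta=0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
(a) Let $\lambda\in\mathcal I$ and $S(t)=e^{\Lambda(t,\tau)}$. Integrate \eqref{eq:c1} and \eqref{eq:c2}, using $S(l)\ge S(v)$ for $l\in J=(u,v]$. For $v\le s<t$ this gives
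\begin{align}
\pr(L\in J,\ s<T\le t,\ \delta=1)\,S(v)&\le Q(J)\{S(s)-S(t)\},\label{eq:pop1}\\
\pr(L\in J,\ T>t)\,S(v)&\le Q(J)\,S(t).\label{eq:pop2}
\end{align}
At most $3K^4$ events appear in \eqref{eq:lp1} and \eqref{eq:lp2}. By Hoeffding's inequality, with probability at least $1-\alpha$ we have $P_n-e_n\le\pr$ for every event on the left and $P_n+e_n\ge\pr$ for every event on the right. Then $S\in\mathcal S_n$ for every $\lambda\in\mathcal I$. Taking $\lambda=\lambda_*$ and applying Theorem~\ref{thm1} proves (a).

For (b) and (c), fix a sample path on which $P_n(A)\to\pr(A)$ for each of the countably many events $A$ above with dyadic endpoints. Almost every path has this property. It suffices to prove the following claim.

\emph{If $S_n\in\mathcal S_n$ for infinitely many $n$, then there are a hazard $\lambda\in\mathcal I$ and a subsequence along which $\lim S_n(t)/S_n(a)\le e^{-\Lambda(a,t)}$ for all dyadic $0<a<t\le\tau$.}

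The claim gives (b) directly. For (c), choose $S_n$ so that $S_n(t)/S_n(a)$ tends to $\limsup\overline S_n(a,t)$ along a subsequence, and use $\Lambda\ge\Lambda_*$.

We first bound $S_n$. Each $z\in(0,\tau]$ has $\pr(L<z<T)>0$. So there are dyadic $v<z$ and $t$, with $t>z$ or $t=z=\tau$, such that $\pr(L\le v,\ T>t)>0$. Since $e_n\to0$, inequality \eqref{eq:lp2} with $J=(0,v]$ shows that $S_n(v)/S_n(t)$ is bounded for large $n$. Finitely many such intervals cover $[a,\tau]$, and $S_n$ is nonincreasing with $S_n(\tau)=1$. Hence $S_n(a)$ is bounded for each dyadic $a>0$.

Along a diagonal subsequence, $S_n$ therefore converges at every positive dyadic point. The limit $S\ge1$ is finite and nonincreasing, and satisfies \eqref{eq:pop1} and \eqref{eq:pop2} at dyadic points. Extend it to a nonincreasing function on $(0,\tau]$, and put $\lambda=-S'/S$, which exists almost everywhere. The integral of the derivative of a nondecreasing function is at most its increment. Applied to $-\log S$, this shows that $\lambda$ is a hazard and that
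\begin{equation}\label{eq:ac}
S(t)/S(l)\le S(t)/S(l+)\le e^{-\Lambda(l,t)},\qquad 0<l<t\le\tau .
\end{equation}

It remains to show that $\lambda\in\mathcal I$. For $l<t$, let $J_r=(u_r,v_r]$ and $(s_r,t_r]$ be the dyadic intervals of length $\tau2^{-r}$ that contain $l$ and $t$. For large $r$ we have $v_r\le s_r$. Divide \eqref{eq:pop1} by $Q(J_r)(t_r-s_r)S(v_r)$, which is positive for almost every $l$. By the martingale convergence theorem for the product of $Q$ and Lebesgue measure, the left side tends to $f(t\mid l)$ for almost every $(l,t)$. On the right, the difference quotient tends to $-S'(t)$ and $\lim S(v_r)\ge S(l+)$. With \eqref{eq:ac} we obtain
\[
f(t\mid l)\le\lambda(t)S(t)/S(l+)\le\lambda(t)e^{-\Lambda(l,t)},
\]
which is \eqref{eq:c1}. In the same way, \eqref{eq:pop2} gives $R(t\mid l)\le S(t)/S(l+)\le e^{-\Lambda(l,t)}$ for almost every $l$ and all dyadic $t>l$. Right-continuity in $t$ extends the inequality between the outer terms to \eqref{eq:c2}. So $\lambda\in\mathcal I$, and \eqref{eq:ac} completes the proof of the claim.
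\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
(a) By \eqref{eq:d} and 3B, for almost every $t$,
\begin{equation}\label{eq:limit}
f(t\mid l)\to\lambda(t)\quad\text{as } l\uparrow t .
\end{equation}
Every interval $(t-h,t)$ has positive $Q$-measure, so $\lambda_1(t)=\esssup_{l<t}f(t\mid l)\ge\lambda(t)$. Theorem~\ref{thm1} gives $\lambda_1\le\lambda_*\le\lambda$, and all three agree.

(b) Put
\[
f_v(s)=\int_0^{\min(v,s)}f(s\mid l)\,Q(dl),\qquad y_v(s)=\int_0^{\min(v,s)}R(s\mid l)\,Q(dl).
\]
The kernel is symmetric in the two subjects, so we may restrict to $T_1<T_2$ and double:
\begin{align*}
\kappa(v,t)&=-2E\big[\{I(L_1\le v)-I(L_2\le v)\}\,\delta_1\,I(T_1\le t,\ L_2<T_1<T_2)\big]\\
&=-2\int_0^t\{f_v(s)y_\tau(s)-f_\tau(s)y_v(s)\}\,ds .
\end{align*}
Under \eqref{eq:noninf} we have $f_v=\lambda y_v$, and $\kappa$ vanishes.

Conversely, let $\kappa$ vanish at all dyadic pairs. By continuity in $t$, for almost every $s$ the integrand is zero for all dyadic $v$. For such $s$ the finite measures $y_\tau(s)f(s\mid l)Q(dl)$ and $f_\tau(s)R(s\mid l)Q(dl)$ on $(0,s)$ coincide. Since $y_\tau(s)=\pr(L<s<T)>0$,
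\begin{equation}\label{eq:bar}
f(s\mid l)=\bar\lambda(s)R(s\mid l)\quad\text{for almost every } l<s,\qquad\text{where }\bar\lambda=f_\tau/y_\tau .
\end{equation}
By 3A, $Q$ and Lebesgue measure have the same null sets in $(0,\tau)$. Let $p_j(l)=\pr(T-L\le1/j\mid L=l)$. Lebesgue's differentiation theorem gives, for almost every $s$ and all $j$,
\[
\limsup_{h\downarrow0}\frac1h\int_{s-h}^s\{1-R(s\mid l)\}\,dl\le\lim_{h\downarrow0}\frac1h\int_{s-h}^sp_j(l)\,dl=p_j(s).
\]
Assumption~\ref{A2} implies $T>L$, so $p_j(s)\to0$ as $j\to\infty$. Now average \eqref{eq:bar} over $l\in(s-h,s)$ and let $h\downarrow0$. The right side tends to $\bar\lambda(s)$, and the left side tends to $\lambda(s)$ by \eqref{eq:limit}. Hence $\bar\lambda=\lambda$ almost everywhere, and \eqref{eq:bar} becomes \eqref{eq:noninf}.

(c) The kernel lies in $[-1,1]$, so the level follows from (b), Hoeffding's inequality and a union bound over $K^2$ pairs. If censoring is informative, then $\kappa(v,t)\ne0$ for some dyadic pair, which lies in $G^2$ for large $n$. At that pair $\widehat\kappa$ converges to $\kappa$ in probability, while the critical value tends to zero.
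\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
(a) Condition on the entry times. Under $H_0$, each $X_i$ is distributed on $(L_i,\tau]$ as the first point of a Poisson process with intensity $\lambda$. When $X_i\le\tau$, add independent Poisson points with intensity $\lambda$ on $(X_i,\tau]$. This produces independent Poisson processes $\xi_i$ on $(L_i,\tau]$ whose first points are the $X_i$.

Keep the points of $\xi_i$ in the window $(L_i,L_{i+k}]\cap(a,\tau]$. If $n(s)$ subjects enter before $s\in(a,\tau]$, then $s$ lies in window $i$ exactly when $i\le n(s)<i+k$. So it lies in $\min\{k,n(s)\}$ windows. Superpose the kept points and a conditionally independent Poisson process with intensity $\{k-n(s)\}_+\lambda(s)$. The result is a Poisson process with intensity $k\lambda$ on $(a,\tau]$, whatever the entry times are. Let $\Pi_k$ be its counting function. Each failure counted by $N_k$ is one of its points, so $\Pi_k-N_k$ is nonnegative and nondecreasing.

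The process $(1+\eta_k)^{\Pi_k(t)}\exp\{-k\eta_k\Lambda(a,t)\}$ is a nonnegative martingale with mean one. By the maximal inequality, with probability at least $1-e^{-x}$,
\[
N_k(t)\log(1+\eta_k)\le k\eta_k\Lambda(a,t)+x\quad\text{for all } t\in[a,\tau].
\]
Divide by $k\eta_k$, note that $x/(k\eta_k)=\eta_k$, and take a union bound over $\mathcal K$.

Two bounds will give the remaining parts. Put $b_k=E\{\Pi_k(\tau)-N_k(\tau)\}/k$. Doob's $L^2$ inequality for $\Pi_k-k\Lambda(a,\cdot)$ gives
\begin{equation}\label{eq:risk}
E\|N_k/k-\Lambda(a,\cdot)\|\le2\{\Lambda(a,\tau)/k\}^{1/2}+b_k .
\end{equation}
Also $1-\eta/2\le\eta^{-1}\log(1+\eta)\le1$ for $\eta>0$. So on the event in (a), for every $k\in\mathcal K$,
\begin{equation}\label{eq:oracle}
\|\widehat\Lambda_\alpha-\Lambda(a,\cdot)\|\le\|N_k/k-\Lambda(a,\cdot)\|+\eta_k\{1+\Lambda(a,\tau)/2\}.
\end{equation}
To evaluate $b_k$, let $L_{s,j}$ be the $j$th largest entry time below $s$. If there is none, put $L_{s,j}=0$ and $f(s\mid0)=0$. Conditioning on the entry times gives
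\begin{equation}\label{eq:bias}
b_k=\int_a^\tau\frac1k\sum_{j=1}^kE\{\lambda(s)-f(s\mid L_{s,j})\}\,ds,
\end{equation}
and each term in braces lies between $0$ and $\lambda(s)$.

(b) Take $k\in\mathcal K$ of order $n^{1/2}$. By 3A, $L_{s,k}\to s$ in probability. Then \eqref{eq:limit}, \eqref{eq:bias} and dominated convergence give $b_k\to0$. With $\alpha=1/\log n$, the quantity $x$ has order $\log\log n$, so $\eta_k\to0$. The event in (a) has probability tending to one, and \eqref{eq:risk} and \eqref{eq:oracle} finish the proof.

(c) Below, $c_1$ and $c_2$ depend only on $B$, $a$ and $\tau$. For $0<l<s$,
\[
\lambda(s)-f(s\mid l)\le\lambda(s)\Lambda(l,s)+d(s\mid l)\le c_1(s-l)^\beta .
\]
The outer inequality also holds at $l=0$ for $s\ge a$, after enlarging $c_1$. Let $V_i=Q\{(L_i,s)\}$ if $L_i<s$ and $V_i=Q\{(0,L_i)\}$ otherwise. In the original labelling these are independent and uniform on $(0,1)$. The lower bound on the entry density gives $s-L_{s,k}\le BV_{(k)}$, including when $L_{s,k}=0$, where $V_{(k)}$ is the $k$th smallest of them. Since $EV_{(k)}=k/(n+1)$, Jensen's inequality and \eqref{eq:bias} give $b_k\le c_2(k/n)^\beta$. The risk bound follows from \eqref{eq:risk}.

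If $k=o(n^{2\beta/(2\beta+1)})$, then $k^{-1/2}E\|\Pi_k-N_k\|=k^{1/2}b_k\to0$. The weak convergence therefore follows from the functional central limit theorem for the Poisson process.

(d) For large $n$ we have $1\le x\le n$, so $k_*=n^{2\beta/(2\beta+1)}x^{1/(2\beta+1)}$ lies in $[1,n]$. Choose $k\in\mathcal K$ with $k_*/2<k\le k_*$. Each of $\eta_k$, $k^{-1/2}$ and $(k/n)^\beta$ is then at most $2^{1/2}(x/n)^{\beta/(2\beta+1)}$. Apply \eqref{eq:oracle}, part (c) and Markov's inequality.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm5}}]
For $0<h\le1$ put $\varepsilon=h^\beta$. Define a distribution $P_{h,\beta}$ of the data as follows. The entry time $L$ is uniform on $(0,1)$, the duration $T-L$ is independent of $L$ and exponential with rate $2$, and
\[
\pr(\delta=1\mid L,\ T-L=u)=\tfrac12\{1+\varepsilon(1-u/h)_+\}.
\]
With $u=t-l$ we have $R(t\mid l)=e^{-2u}$ and $f(t\mid l)=e^{-2u}\{1+\varepsilon(1-u/h)_+\}$. The constant hazard $1+\varepsilon\le2$ satisfies \eqref{eq:c1} and \eqref{eq:c2}. By Theorem~\ref{thm1}(a), a model with this hazard satisfies $H_0$ and produces $P_{h,\beta}$. In that model, for $u\le1$,
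\begin{align*}
d(t\mid l)&=(1+\varepsilon)\{e^{-(1+\varepsilon)u}-e^{-2u}\}+\varepsilon e^{-2u}\min(u/h,1)\\
&\le(1-\varepsilon^2)u+h^\beta(u/h)^\beta\le2u^\beta .
\end{align*}
So it lies in $\mathcal P_\beta(2)$, and $\Lambda(a,1)=(1-a)(1+\varepsilon)$.

When $\beta=1$ and $\varepsilon\le1/2$, it can be realized with bounded intensities. Use $1+\varepsilon(1-u/h)_+$ for failure under observation, $1-\varepsilon(1-u/h)_+$ for dropout, and $d(t\mid l)/\{e^{-(1+\varepsilon)u}-e^{-2u}\}\le4e^2$ for failure after dropout. The denominator solves the forward equation for the probability of being lost and alive, so the density of hidden failures is $d$.

Let $P_0$ be defined in the same way with $\varepsilon=0$. It arises when $X-L$ and $C-L$ are independent standard exponential variables. That model lies in every $\mathcal P_\beta(2)$ and has $\Lambda(a,1)=1-a$. The density of $P_{h,\beta}$ with respect to $P_0$ is $1+\phi$, where $\phi=(2\delta-1)\varepsilon\{1-(T-L)/h\}_+$ has mean zero under $P_0$. For two members of the family, with parameters $(h,\varepsilon)$ and $(h',\varepsilon')$ and $h\le h'$,
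\[
0\le E_0(\phi\phi')\le\varepsilon\varepsilon'\int_0^h2(1-u/h)\,du=\varepsilon\varepsilon'h .
\]
Their likelihood ratios $Z$ and $Z'$ for a sample of size $n$ therefore satisfy
\begin{equation}\label{eq:chi}
E_0(ZZ')=\{1+E_0(\phi\phi')\}^n\le\exp(n\varepsilon\varepsilon'h).
\end{equation}

(a) Take $h=(2n)^{-1/(2\beta+1)}$, so that $n\varepsilon^2h=1/2$. By \eqref{eq:chi}, the total variation distance between $P_0^n$ and $P_{h,\beta}^n$ is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The two values of $\Lambda(a,1)$ differ by
\[
(1-a)\varepsilon\ge2^{-1/3}(1-a)\,n^{-\beta/(2\beta+1)}>2c_a\,n^{-\beta/(2\beta+1)} .
\]
Hence the two error probabilities of any estimator add up to at least $1/2$.

(b) Let $M=\lfloor(\log n)^{1/2}\rfloor$ and $\gamma=\frac14\log\log n$. Choose $\beta_1,\ldots,\beta_M\in[1/2,1]$ so that the numbers $1/(2\beta_j+1)$ run from $1/3$ to $1/2$ in equal steps. Put $h_j=(\gamma/n)^{1/(2\beta_j+1)}$ and $\varepsilon_j=h_j^{\beta_j}$, and let $Z_j$ be the corresponding likelihood ratios. Then $n\varepsilon_j^2h_j=\gamma$, and whenever $h_i<h_j$,
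\[
n\varepsilon_i\varepsilon_jh_i=\gamma(h_i/h_j)^{1/2}\le\gamma(\gamma/n)^{1/(12M)}\to0 .
\]
By \eqref{eq:chi},
\[
E_0\Big(\frac1M\sum_{j=1}^MZ_j-1\Big)^2\le\frac{e^\gamma}M+o(1)=\frac{(\log n)^{1/4}}M+o(1)\to0 .
\]
So the average of the $P_{h_j,\beta_j}^n$ is at vanishing total variation distance from $P_0^n$.

Given an estimator, let $A=\{|\widetilde\theta-(1-a)|\le c_ar_n(1)\}$. If $P_0^n(A)\le1/2$, the assertion holds at $P_0$ with $\beta=1$. Otherwise $P_{h_j,\beta_j}^n(A)\ge1/2-o(1)$ for some $j$, where the remainder does not depend on the estimator. We have $\varepsilon_j\ge4^{-1/3}r_n(\beta_j)$ and $r_n(1)\le r_n(\beta_j)$. On $A$, the error under the $j$th model is therefore at least
\[
(1-a)\varepsilon_j-c_ar_n(1)\ge(4^{2/3}-1)\,c_ar_n(\beta_j)>c_ar_n(\beta_j).\qedhere
\]
\end{proof}

\end{document}
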